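# LOWER BOUNDS ON THE PENALTY PARAMETER FOR OPTIMAL CONTROL PROBLEMS WITH CONTROL AND TERMINAL EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The attraction of an exact penalty function is that its parameter need not tend to infinity. Mayne and Polak gave a rule for adjusting this parameter, and asserted that it stays bounded if a constraint qualification holds at every ordinary control. We show that the assertion is false and that no other rule can restore it. For each $\delta>0$ we give a feasible nonconvex problem with polynomial data, satisfying all their assumptions, in which the first order conditions can be met to accuracy $\varepsilon$ only with a multiplier of order at least $\varepsilon^{-1+\delta}$. Order $\varepsilon^{-1}$ suffices for feasible problems with no qualification at all.

For a class of strictly feasible convex linear-quadratic problems with rational polynomial data, the rule does settle. Even there the least exact parameter can be a noncomputable number, and a necessary increase can be delayed beyond any computable bound. Both happen with a linear terminal constraint. With a convex quadratic constraint, the worst case parameter grows like the busy beaver function. These convex examples have control weights which vanish at the final time.

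## I. INTRODUCTION

We study how large a penalty is needed to enforce a terminal equality constraint when the controls are also constrained. One equality suffices for all our examples. Let $P$ be the problem of minimizing $g^0(u)$ subject to $g^1(u)=0$ and $u(t)\in\Omega$, and let $P_c$ be the problem of minimizing $g^0+c|g^1|$ under the control constraint alone. The algorithm of Mayne and Polak [1] takes descent steps for $P_c$ and raises $c$ whenever a certain test fails. Their Theorem 8 asserts that $c$ is raised only finitely often. A natural improvement would be a bound on the final value of $c$, or on the time at which it is reached.

The first obstacle is that the final value may be infinite. The constraint qualification of [1] concerns ordinary controls, but the proof of Theorem 8 uses it at relaxed controls. Later exactness theorems, such as those of Dolgopolik and Fominyh [2], assume that infeasibility can be reduced at a *uniform* rate. We show that uniformity cannot simply be dropped, whatever algorithm is used.

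It is not enough for this purpose to find a problem with no solution, or one with a relaxation gap and hence an abnormal relaxed extremal (see [3]). A local method could still stop at some other stationary control. All stationary controls must be removed. We do this by making the constraint cut a narrow valley in the cost along the curve of controls $ie^{it/p}$, $0<p\le1$. Outside the valley the cost can be reduced by increasing $p$ or by approaching the curve. Inside, it can be reduced by following the curve towards $p=0$, where there is no ordinary limit. Tubes of infinite length have been used to remove critical points in Banach spaces [4]. Here the tube is produced by polynomial data with seven states and four controls.

Suppose next that the problem is convex and strictly feasible, so that a least exact parameter $c^*$ exists. A formula for such a parameter is known for the double integrator [5]. In mixed integer convex quadratic programming there is an exact parameter of polynomial bit size [6], and finding the least one in binary optimization can be NP-hard [7]. For any finite dimensional polynomial program with rational data, $c^*$ can be computed by quantifier elimination. We show that computability, and even a computable bound in terms of the size of the data, are lost in optimal control. The proof makes an optimal trajectory carry out a computation whose output is $c^*$. The closest published result of this kind that we know is Löfberg's theorem that stability of linear predictive control is undecidable [8].

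The algorithm is restated in §2. The nonconvex examples are in §3. In §4 we assemble the tools for the convex case, and in §5 we prove the corresponding lower bounds. Propositions 1 and 2 are routine, and Lemmas 3 and 4 adapt known devices, credited where they are used. Theorems 1 to 4 are, to our knowledge, new. All references to [1] are to the 1976 memorandum.

## II. THE PROBLEM AND THE ALGORITHM

In this section we fix notation and record the upper bounds against which our examples will be measured. The problem is

$$P:\quad \min\{g^0(u)\mid g^1(u)=0,\ u\in G\}.\tag{2.1}$$

Here $G$ is the set of measurable functions $u:[0,1]\to\Omega$, $g^j(u)\triangleq h^j(x^u(1))$, and $x^u$ solves $\dot x=f(x,u,t)$ from a given initial state. Let $S(u)\triangleq G-u$. The hypotheses of [1], for one constraint, are as follows.

**Assumptions 1–3:** The functions $f,h^0,h^1$ are continuously differentiable; $\|f(x,u,t)\|\le \text{const}\,(1+\|x\|)$ for $u\in\Omega$, $t\in[0,1]$; and $\Omega$ is compact and convex. ¤

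**Assumption 4:** For each $u\in G$ and each choice of sign with $\pm g^1(u)\ge0$, some $s\in S(u)$ satisfies $\pm\langle\nabla g^1(u),s\rangle<0$. ¤

We say that Assumption 4 holds *with margin* $\mu>0$ if "$<0$" can always be replaced by "$\le-\mu$". Define

$$\Pi_c(u)\triangleq g^0(u)+c|g^1(u)|,$$

$$\Theta_c(u)\triangleq\min_{s\in S(u)}\big\{\langle\nabla g^0(u),s\rangle+c\,|g^1(u)+\langle\nabla g^1(u),s\rangle|\big\}-c|g^1(u)|.\tag{2.2}$$

These are $c\tilde\gamma_c$ and $c\tilde\theta_c$ in the notation of [1]. The test of [1] is

$$\Theta_c(u)+|g^1(u)|\le0.\tag{2.3}$$

**Algorithm 1** (of [1]).

*Data:* $u_0\in G$, $\beta\in(0,1)$, and a sequence $0<c_0<c_1<\cdots$ tending to infinity. Initially $i=0$ and $c=c_0$.

*Step 1:* While $u_i$ fails (2.3), replace $c$ by the next member of the sequence.

*Step 2:* Stop if $\Theta_c(u_i)=0$. Otherwise choose a minimizer $s_i$ in (2.2), and the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $\Pi_c(u_i+\lambda s_i)\le\Pi_c(u_i)+\lambda\Theta_c(u_i)/4$.

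*Step 3:* Put $u_{i+1}=u_i+\lambda s_i$, increase $i$ by one, and return to Step 1. ¤

Let $c_\infty$ be the supremum of the values of $c$ used in a run. A run which stops is regarded as constant from then on.

Call $u$ *$\varepsilon$-desirable with multiplier $\psi$* if

$$|g^1(u)|\le\varepsilon,\qquad \langle\nabla g^0(u)+\psi\nabla g^1(u),s\rangle\ge-\varepsilon\quad\text{for all }s\in S(u).\tag{2.4}$$

For $\varepsilon=0$ we say *desirable*. This is the necessary condition sought in [1].

**Proposition 1:** Let Assumptions 1–3 hold.

(i) A control which passes (2.3) is $|\Theta_c(u)|$-desirable with some $|\psi|\le c$.

(ii) If $c_\infty<\infty$, then $\Theta_{c_\infty}(u_i)\to0$ and $g^1(u_i)\to0$.

(iii) If $P$ is feasible, then for every $\varepsilon>0$ there is an $\varepsilon$-desirable control with $|\psi|\le(1+\operatorname{osc}g^0)/\varepsilon$, where $\operatorname{osc}\triangleq\sup_G-\inf_G$.

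(iv) If Assumption 4 holds with a margin, then $c_\infty<\infty$.

**Proof:** Write $c|y|=\max_{|\psi|\le c}\psi y$ in (2.2). The minimax theorem gives $|\psi|\le c$ such that, for all $s\in S(u)$,

$$\langle\nabla g^0+\psi\nabla g^1,s\rangle\ge\Theta_c+c|g^1|-\psi g^1\ge\Theta_c.\tag{2.5}$$

This proves (i).

For fixed $c$ and a minimizing $s$, we have $\Pi_c(u+\lambda s)\le\Pi_c(u)+\lambda\Theta_c(u)+o(\lambda)$ uniformly in $u$. Hence Step 2, applied where $\Theta_c\le-\varepsilon$, lowers the bounded function $\Pi_c$ by at least a fixed positive amount. Together with (2.3), this proves (ii).

It also shows that $\Theta_c(u)>-\varepsilon$ when $\Pi_c(u)$ is close enough to $\inf\Pi_c$. If $P$ is feasible, such a control also satisfies $c|g^1(u)|\le1+\operatorname{osc}g^0$. Taking $c=(1+\operatorname{osc}g^0)/\varepsilon$ in (2.5) proves (iii).

For (iv), let $K$ bound $|g^1|$ and all $|\langle\nabla g^0,s\rangle|$. The test is passed if $g^1(u)=0$. Otherwise shorten the direction of Assumption 4 so that it lowers the linearized violation by exactly $\nu=\min\{\mu,|g^1(u)|\}$. Then $\Theta_c(u)\le(K/\mu-c)\nu$, and (2.3) holds for $c\ge1+2K/\mu$. ¤

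We shall also use (2.4) for relaxed controls, that is, measurable families $\{\nu_t\}$ of probability measures on $\Omega$. A *permissible variation* is then a Borel function $s(t,u)$ with $u+s(t,u)\in\Omega$ (compare [9]). The term $\langle\nabla g,s\rangle$ is replaced by $\delta g$, the derivative of $g$ at $\lambda=0$ along the images of $\nu_t$ under $u\mapsto u+\lambda s(t,u)$. For ordinary controls nothing changes. Every feasible relaxed control which satisfies the minimum principle in normal form is desirable in this sense. (Condition (5.28) of [1] uses fewer variations. We make no claim about that condition.)

## III. PROBLEMS WHICH FORCE THE PENALTY TO INFINITY

In this section we construct the nonconvex examples. Let

$$u=(v,u_3,u_4)\in\Omega\triangleq[-2,2]^2\times[0,1]\times[-1,3],$$

and regard $v$ as a complex number, with the inner product of $\mathbb R^2$. Put

$$z(t)\triangleq\int_0^tv,\qquad p\triangleq\int_0^1u_3,\qquad a\triangleq\int_0^1u_4 .$$

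With $\|\cdot\|$ the $L_2$ norm, define

$$r\triangleq pv-i(p+z),\qquad \rho\triangleq(1-p)(\|v\|^2-1),\tag{3.1}$$

$$R\triangleq\|r\|^2+\rho^2,\qquad \sigma\triangleq\kappa p^{12},\qquad D\triangleq R+\sigma .\tag{3.2}$$

The rational constant $\kappa\in(0,1]$ will be fixed in Lemma 2. For an integer $k\ge1$, problem $P(k)$ is given by

$$g^0\triangleq-p-a,\qquad g^1\triangleq D^{k-1}\big[aD-(3-2p)\sigma\big].\tag{3.3}$$

To put this in the form (2.1), take seven states, initially zero, with derivatives

$$v,\quad u_3,\quad u_4,\quad |v|^2,\quad \langle v-i,iz\rangle,\quad 2(1-t)\langle z,v\rangle .$$

The last state has terminal value $\|z\|^2$, and

$$\|r\|^2=p^2\big(\|v\|^2+1-2\operatorname{Im}z(1)\big)-2p\int_0^1\langle v-i,iz\rangle\,dt+\|z\|^2 .$$

Thus $h^0$ is linear, $h^1$ is a polynomial, and $f$ is a polynomial which is affine in the state. Assumptions 1–3 hold.

The same formulas describe relaxed controls, with integrals and norms taken with respect to $\nu_t(du)\,dt$. A bar will denote the mean under $\nu_t$. Since $\Omega$ is a box, $v$, $p$ and $a$ can be varied independently within their ranges. The letters $b$ and $C$ denote small and large positive constants, independent of the control. Note that $D\le C$.

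Where $D>0$, set $\chi\triangleq\sigma/D\in[0,1]$ and $A\triangleq(3-2p)\chi$. Then

$$g^1=D^k(a-A),\qquad 0\le A\le3-b\sqrt D.\tag{3.4}$$

To check the last inequality, note that $3-A\ge2p+1-\chi$. This is at least $1/2$ if $\chi\le1/2$. If $\chi>1/2$, then $D\le2p^{12}$ and so $2p\ge\sqrt D$.

**Lemma 1:** $P(k)$ is feasible and satisfies Assumption 4. Its infimum is $-3$, over ordinary and over relaxed controls.

**Proof:** If $D=0$, then $p=0$, $z\equiv0$ and $\|v\|=1$. This is impossible for an ordinary control. Hence $\partial g^1/\partial a=D^k>0$ on $G$. If $g^1\ge0$, then $a\ge A>-1$ and $a$ can be lowered. If $g^1\le0$, then $a\le A<3$ and $a$ can be raised. This is Assumption 4.

A feasible relaxed control has either $p=0$ or $a=A\le3-2p$, so $g^0\ge-3$. For $0<p\le1$ let

$$w_p(t)\triangleq ie^{it/p}.$$

The choice $v=w_p$ gives $p+z=pe^{it/p}$, so $R=0$. With $a=3-2p$ it is feasible and costs $-3+p$. ¤

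On the feasible set, where $D>0$, the cost is $-(p+A)$. We show next that this function has no stationary point.

**Lemma 2:** Let $\kappa$ be sufficiently small. At every relaxed control with $D>0$ there is a permissible variation of $(v,u_3)$ such that

$$\delta(p+A)\ge b\sqrt D,\qquad|\delta A|\le C,\qquad|\delta D|\le CD.\tag{3.5}$$

**Proof:** For fixed $v$, the derivatives of $r$ and $\rho$ with respect to $p$ are bounded. Hence, at every control and with $C$ independent of $\kappa$,

$$|\partial_pR|\le C\sqrt R,\qquad|\partial_p\sigma|\le C\sqrt\sigma,\qquad|\partial_pD|\le C\sqrt D.\tag{3.6}$$

(a) Suppose that $p\le9/10$ and $R>p^8/64$. Then $\chi\le64\kappa$ and

$$|\partial_p\chi|=\frac{|R\,\partial_p\sigma-\sigma\,\partial_pR|}{D^2}\le\frac{12\kappa p^{11}}R+\frac{C\kappa p^{12}}{R^{3/2}}\le C\kappa .$$

Fix $\kappa$ so small that these bounds give $|\partial_pA|\le1/2$. Keep $v$ fixed and take $\delta p=b_1\sqrt D$, where the constant $b_1$ makes $\delta p\le1/10$. Then (3.5) holds.

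(b) In the remaining case, $p>9/10$ or $R\le p^8/64$. In particular $p>0$, since $D>0$. Using $|\rho|\le7(1-p)$ in the first event and $|\rho|\le\sqrt R$ in the second, we get

$$8(1-p)|\rho|\le p^4,\qquad D\le Cp^8.\tag{3.7}$$

Let $e\triangleq v-w_p$ and $\zeta(t)\triangleq\int_0^t\bar e$. Then $r=pe-i\zeta$, so $p\dot\zeta=i\zeta+\bar r$. Variation of constants gives $|\zeta(t)|\le\|r\|/p$, and therefore

$$\|e\|\le2\sqrt R/p^2.\tag{3.8}$$

For $0\le\lambda\le p^4$ consider the variation

$$\delta p=-\lambda,\qquad\delta v=-e-\lambda\,\partial_pw_p .$$

It is permissible, because $\lambda\le p$ and because $|\partial_pw_p|\le p^{-2}$ gives $|v+\delta v|\le2$. It yields $\delta e=-e$, hence $\delta r=-r-\lambda e$. Since $|w_p|=1$ and $\langle w_p,\partial_pw_p\rangle=0$,

$$\delta\|v\|^2=-(\|v\|^2-1)-\|e\|^2-2\lambda\langle e,\partial_pw_p\rangle .$$

Also $|\|v\|^2-1|\le4\|e\|$. It follows that

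$$\big|\delta\rho+\rho+(1-p)\|e\|^2\big|\le C\lambda p^{-2}\|e\| .$$

Now $\delta R=2\langle r,\delta r\rangle+2\rho\,\delta\rho$. By (3.7) and (3.8),

$$|\delta R+2R|\le2(1-p)|\rho|\,\|e\|^2+C\lambda p^{-2}\|e\|\sqrt R\le(1+C\lambda p^{-4})R.\tag{3.9}$$

Further, $\delta\sigma=-12\lambda\sigma/p$ and $\delta\chi=(R\,\delta\sigma-\sigma\,\delta R)/D^2$. These relations give the last two inequalities of (3.5). Since $\sigma R/D^2=\chi(1-\chi)$, they also give a constant $b_2\in(0,1]$ such that $\delta\chi\ge\chi(1-\chi)/2$ whenever $\lambda\le b_2p^4$. For such $\lambda$,

$$\delta(p+A)=\lambda(2\chi-1)+(3-2p)\,\delta\chi\ge\lambda(2\chi-1)+\tfrac12\chi(1-\chi).$$

If $\chi\ge3/4$, take $\lambda=b_2p^4$; the right side is at least $b_2p^4/2$. Otherwise take $\lambda=0$; it is at least $\chi/8\ge\kappa p^4/C$, by (3.7). Since $p^4\ge\sqrt D/C$, the first inequality of (3.5) follows. ¤

These two lemmas lead to our first main result.

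**Theorem 1:** Let $k\ge1$ and $\alpha\triangleq(2k-1)/(2k+1)$. Problem $P(k)$ has polynomial data, satisfies Assumptions 1–4, is feasible, and has no relaxation gap. Moreover:

(i) There are $b,\varepsilon_0>0$ such that every ordinary or relaxed control which is $\varepsilon$-desirable with multiplier $\psi$, $0<\varepsilon\le\varepsilon_0$, has

$$|\psi|\ge b\,\varepsilon^{-\alpha}.$$

(ii) No ordinary or relaxed control is desirable.

(iii) Every run of Algorithm 1, from every initial control, has $c_\infty=\infty$.

**Proof:** Constants may now depend on $k$. We claim first that an $\varepsilon$-desirable control satisfies

$$D^{k+1/2}\le C\varepsilon\qquad\text{or}\qquad\sqrt D\le C|\psi|\varepsilon.\tag{3.10}$$

We may assume $D>0$. Take $b$ in (3.4) so small that $b\sqrt D\le1$. If $|a-A|\ge b\sqrt D/2$, the first alternative follows from $|g^1|\le\varepsilon$. Otherwise $a$ is at distance at least $b\sqrt D/2$ from both ends of $[-1,3]$.

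In that case multiply the variation of Lemma 2 by $\lambda=b_3\sqrt D$, and vary $a$ so that $\delta(a-A)=0$. This is permissible for a small constant $b_3$. For the resulting variation,

$$\delta g^0\le-\lambda b\sqrt D,\qquad|\delta g^1|=k|g^1|\,|\delta D|/D\le C\lambda\varepsilon .$$

By (2.4), $\lambda b\sqrt D\le\varepsilon+C\lambda|\psi|\varepsilon$. So either $D\le C\varepsilon$, which implies the first alternative, or the second alternative holds. This proves (3.10).

To prove (i), we may assume $|\psi|\le\varepsilon^{-\alpha}$. Both alternatives then give $\sqrt D\le C\varepsilon^{1/(2k+1)}$. For small $\varepsilon$ this forces $p\le1/2$, so we may vary $p$ alone with $\delta p=1/2$. Then $\delta g^0=-1/2$, while (3.3) and (3.6) give

$$|\delta g^1|\le CD^{k-1/2}\le C\varepsilon^\alpha .$$

For $\varepsilon\le1/4$, (2.4) yields $C|\psi|\varepsilon^\alpha\ge1/4$, which is (i).

Letting $\varepsilon\to0$ gives (ii). If $c_\infty$ were finite, Proposition 1(i) and (ii) would provide $\varepsilon$-desirable controls with $\varepsilon\to0$ and $|\psi|\le c_\infty$, contrary to (i). This gives (iii). ¤

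Part (iii) contradicts the boundedness assertion in Theorem 8 of [1]. Part (i) involves no algorithm, so a different test function or descent method cannot help. By Proposition 1(iii), no exponent greater than 1 is possible, and $\alpha\to1$ as $k\to\infty$.

Problem $P(k)$ has no ordinary solution. However, Algorithm 1 can fail even when a solution and a small exact parameter exist.

**Corollary 1:** There is a problem with polynomial data, satisfying Assumptions 1–4, in which an ordinary control solves both $P$ and $P_2$, but Algorithm 1 has $c_\infty=\infty$ whenever the last component of the initial control is zero.

**Proof:** Add to $P(1)$ a control $u_5\in[0,1]$, and put $q=\int_0^1u_5$. With $K\ge1+2\sup|g^1-a|$, define

$$\tilde g^0=g^0+q-Kq^2,\qquad\tilde g^1=(1-q^2)g^1+q^2a .$$

At ordinary controls, $\tilde g^1$ is affine in $a$, with positive slope and a zero in $[0,3)$. So Assumption 4 holds as in Lemma 1. Moreover,

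$$\tilde g^0+2|\tilde g^1|\ge-K+|a|+(1-q^2)(K-1-2|g^1-a|)\ge-K,$$

with equality at the feasible controls having $p=q=1$, $a=0$.

At $q=0$ we have $\partial_q\tilde g^0=1$ and $\partial_q\tilde g^1=0$, so every minimizer in (2.2) leaves $u_5=0$. A run started with $u_5=0$ is therefore a run on $P(1)$. ¤

## IV. CONVEX PROBLEMS AND BUILDING BLOCKS FOR THE LOWER BOUNDS

In this section we introduce a class of problems on which Algorithm 1 behaves well, and show how to place a computation inside a member of that class.

Let $\dot x=Bu$, $x(0)=\xi$, with $B$ and $\xi$ rational and $u(t)$ confined to a rational box. Let $J^0$ and $J^1$ be integrals over $[0,1]$ of polynomials in $(x,u,t)$ with rational coefficients, convex and of degree at most two in $(x,u)$. We write $\min\{J^0\mid J^1\le0\}$ in the form (2.1) by means of a slack control $u_s\in[0,M]$:

$$g^0\triangleq J^0,\qquad g^1\triangleq J^1+\int_0^1u_s\,dt.\tag{4.1}$$

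Here $M$ is a rational number larger than $\sup_{u,u'}|J^1(u)+\langle\nabla J^1(u),u'-u\rangle|$. Call this class of problems $\mathcal L$.

Two extra states accumulate $g^0$ and $g^1$, with constant terms placed in their initial values. Integration by parts turns terms quadratic in $x$ into terms bilinear in $(x,u)$, so Assumptions 1–3 hold. Minima are attained, by convexity and weak compactness. Let $V$ be the optimal value, let $y_+\triangleq\max\{y,0\}$, and put

$$\mu\triangleq-\min J^1,\qquad V_c\triangleq\min\Pi_c=\min(J^0+cJ^1_+),\qquad c^*\triangleq\min\{c\ge0\mid V_c=V\}.$$

A real number is *left computable* if it is the limit of a computable nondecreasing sequence of rationals. Some such numbers are not computable [10].

**Proposition 2:** A problem in $\mathcal L$ satisfies Assumption 4 if and only if $\mu>0$. In that case it does so with margin $\min\{\mu,M-\mu\}$, and:

(i) $c^*\le(\operatorname{osc}J^0)/\mu$.

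(ii) Every run of Algorithm 1 has $c_\infty\ge c^*$, and $c$ is never raised from a value $c\ge c^*+1$.

(iii) $c^*$ is left computable.

**Proof:** If $\mu\le0$, Assumption 4 fails at a minimizer of $g^1$. Let $\mu>0$. Where $g^1\ge0$, the direction towards such a minimizer has derivative at most $-\mu$. Where $g^1\le0$, raising $u_s$ to $M$ has derivative at least $M-\mu$.

If $J^1(u)=y>0$, mixing $u$ with a minimizer of $J^1$, taken with weight $y/(y+\mu)$, gives $J^1\le0$. So $V\le J^0(u)+y(\operatorname{osc}J^0)/\mu$, which proves (i).

Minimizing over the slack in (2.2) leaves the positive part of the linearization of $J^1$. Linearizations underestimate convex functions, so

$$\Theta_c(u)\le V_c-\Pi_c(u).\tag{4.2}$$

If $c\ge c^*+1$, then $\Theta_c+|g^1|\le V-\Pi_{c-1}\le0$, and the test is passed. Thus $c_\infty<\infty$. By Proposition 1(ii) and (4.2),

$$V\le\Pi_{c^*}(u_i)=\Pi_{c_\infty}(u_i)+o(1)\le V_{c_\infty}+o(1),$$

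which proves (ii).

Replace a control by its averages on $N$ equal intervals. Freezing $(x,t)$ on each interval and applying Jensen's inequality shows that each $J^j$ rises by at most $C/N$, with $C$ computable from the data. So $V_c$ can be computed to any accuracy, for rational $c$, by a finite dimensional grid search. By (i), $V$ is one of these numbers. We can therefore enumerate the rationals $c\ge0$ with $V_c<V$. These are exactly the rationals in $[0,c^*)$, which proves (iii). ¤

By a *machine* we mean a deterministic finite program operating on two binary stacks, one of which initially holds an input word $\omega$. Such programs can simulate Turing machines. We add two registers $d$ and $y$, initially $1$ and $0$, with the instructions "halve $d$" and "add $d$ to $y$". We consider only machines which keep $y\le1$. A halted machine idles. Let $y_l$ be the value of $y$ after $l$ steps, and let $y_\infty\triangleq\lim y_l$.

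Call a map *piecewise linear* if it is built from the coordinates by finitely many rational linear combinations and operations $z\mapsto z_+$. Such a map is Lipschitz and positively homogeneous. The following lemma is proved in the Appendix.

**Lemma 3:** For each machine there are a piecewise linear map $F:\mathbb R^n\to\mathbb R^n$ and rational points $\xi(\omega)$, computable from $\omega$ and of bit size $O(1+|\omega|)$, with the following properties. The solution of $\eta'=F(\eta)$, $\eta(0)=\xi(\omega)$, is bounded on $[0,\infty)$ uniformly in $\omega$. Its first coordinate is nondecreasing, and $\eta_1(8l)=y_{2l}$ for $l=0,1,2,\dots$ ¤

We now make this solution optimal for a convex cost. That nonlinear feedback laws can be realized by convex programs is known [11]. Our construction uses the standard quadratic merit function for complementarity [12], together with an exact differential. Write $\bar t\triangleq1-t$.

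**Lemma 4:** For each machine there is a functional $E(u,v)$ of the type allowed for $J^0$ and $J^1$, with a scalar control $v\in[0,1]$, in which $\omega$ enters only through the initial state $\xi(\omega)$ and a constant proportional to $|\xi(\omega)|^2$. For each $\omega$ there are a control $u^*$ and a continuous nondecreasing function $Y\ge0$ on $[0,1)$, with $\sup Y=y_\infty$, such that for all admissible $u,v$,

$$E(u^*,v)=\int_0^1(\bar t^{\,2}v^2-\bar t^{\,3}Yv)\,dt,\qquad E(u,v)\ge\int_0^1(\tfrac12\bar t^{\,2}v^2-\bar t^{\,3}Yv)\,dt.\tag{4.3}$$

The number $m\triangleq-\min E$ is positive if and only if $y_\infty>0$. If $y_T=0$ for some $T\ge1$, then

$$0\le m\le\tfrac1{10}e^{-20(T-1)}.\tag{4.4}$$

**Proof:** Write the evaluation of $F(x)$ as a sequence of operations $w_j^+=(z_j)_+$, $j=1,\dots,N$. Here $z_j$ is linear in $(x,w_1^+,\dots,w_{j-1}^+)$, and $F(x)=\Lambda(x,w^+)$ with $\Lambda$ linear. Now regard $u=(\pi,w^+,w^-)\in\mathbb R^{n+2N}$ as independent variables, and define the quadratic forms

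$$\ell(x,u)\triangleq|\pi+2x-\kappa_0\Lambda(x,w^+)|^2+\sum_{j=1}^N\kappa_j\big[(w_j^+-w_j^--z_j)^2+2w_j^+w_j^-\big],$$

$$Q(x,u)\triangleq\ell(x,u)+2|x|^2-4\langle x,\pi\rangle .$$

When all $\kappa_j$ vanish, $Q=|\pi|^2+6|x|^2$. The $j$th bracket introduces the new variables $w_j^\pm$, and its restriction to them is $(w_j^+)^2+(w_j^-)^2$. By the Schur complement criterion, adding a sufficiently small positive multiple of it gives a form which is positive definite on the enlarged space. Choose positive rationals $\kappa_1,\dots,\kappa_N$ successively in this way, and then a small rational $\kappa_0\in(0,1]$. Then $KQ\ge|x|^2+|u|^2$ for some integer $K$.

Take the dynamics $\dot x=\pi$, $x(0)=\xi=\xi(\omega)$, and impose $w^\pm\ge0$. Since $\frac d{dt}(2\bar t|x|^2)=-2|x|^2+4\langle x,\bar t\pi\rangle$,

$$E_0(u)\triangleq K\int_0^1Q(x,\bar tu)\,dt-2K|\xi|^2=K\int_0^1\ell(x,\bar tu)\,dt\ge0 .$$

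Evaluate the solution $\eta$ of Lemma 3 at time $\kappa_0\ln(1/\bar t)$, and let $z_j(\eta)$ be the intermediate values in the computation of $F(\eta)$. Define $u^*$ by

$$\pi=\bar t\,(\kappa_0F(\eta)-2\eta),\qquad w_j^\pm=\bar t\,(\pm z_j(\eta))_+ .$$

Its trajectory is $x^*=\bar t^{\,2}\eta$. By homogeneity every term of $\ell(x^*,\bar tu^*)$ vanishes, so $E_0(u^*)=0$. Choose a box $[-L,L]^n\times[0,L]^{2N}$ which contains the values of $u^*$ for all $\omega$. Put $Y\triangleq\eta_1$ and

$$E(u,v)\triangleq E_0(u)+\int_0^1(\bar t^{\,2}v^2-\bar t\,v\,x_1)\,dt .$$

Apart from the constant, the integrand of $E$ is a positive definite quadratic form in $(x,\bar tu,\bar tv)$, and it is at least $\frac12\bar t^{\,2}v^2$.

The equality in (4.3) is immediate. For the inequality, expand $E$ about $(u^*,0)$. The linear term in $u-u^*$ is nonnegative, since $u^*$ minimizes $E_0$. The linear term in $v$ is $-\int\bar t^{\,3}Yv$. The quadratic term is at least $\frac12\int\bar t^{\,2}v^2$.

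It follows from (4.3) that $0\le m\le\frac12\int\bar t^{\,4}Y^2$, and that $m>0$ if $Y\not\equiv0$. If $y_T=0$, then $\eta_1$ vanishes on $[0,4(T-1)]$. Hence $Y=0$ unless $\bar t\le e^{-4(T-1)}$. Since $Y\le1$, (4.4) follows. ¤

## V. LOWER BOUNDS FOR CONVEX PROBLEMS

We consider first problems whose terminal constraint is linear and far from degenerate. Let $H$ be a positive integer. Add controls $v',v''\in[0,1]$ to those of Lemma 4, and set

$$J^0\triangleq H\Big[E(u,v)+\int_0^1\big(v'+(v''-t)^2\big)dt\Big],\qquad J^1\triangleq\int_0^1(\bar t^{\,3}v-v')\,dt,\qquad M\triangleq2.\tag{5.1}$$

Here $\mu=1$, so Assumption 4 holds with margin 1.

**Lemma 5:** For problem (5.1), $V=0$ and $c^*=Hy_\infty$.

**Proof:** By (4.3),

$$J^0/H+y_\infty J^1\ge\int_0^1\big(\bar t^{\,3}(y_\infty-Y)v+(1-y_\infty)v'\big)dt\ge0 .$$

Both $J^0$ and $J^1$ vanish at $(u,v,v',v'')=(u^*,0,0,t)$. Hence $V=0$ and $c^*\le Hy_\infty$.

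If $0\le c<Hy_\infty$, change $v$ to a small positive constant on an interval where $HY>c$. The equality in (4.3) then gives $J^0+cJ^1_+<0$. ¤

**Theorem 2:** The least exact parameters of the problems in $\mathcal L$ which satisfy Assumption 4 are precisely the nonnegative left computable numbers. Each of them occurs with a linear terminal constraint and margin 1.

**Proof:** One inclusion is Proposition 2(iii). Let $c\ge0$ be left computable, and take an integer $H>c$. By rounding down, $c/H$ is the limit of a computable nondecreasing sequence $q_l\in2^{-l}\mathbb Z$ with $q_0=0$. Use a machine which, at stage $l=1,2,\dots$, halves $d$ and then adds it to $y$ exactly $2^l(q_l-q_{l-1})$ times. Then $y_\infty=c/H$, and Lemma 5 applies. ¤

We ask next when the algorithm discovers that its penalty is too small. Fix a universal Turing machine $\mathcal U$, which simulates each Turing machine, with no saving in time, when a suitable prefix is attached to the input. In Lemma 4 we use from now on the machine which simulates $\mathcal U$ step by step on $\omega$, and sets $y=1$ if $\mathcal U$ halts. If $\mathcal U$ halts after $T$ steps, then $y_T=0$ and $y_\infty=1$. If it never halts, $y_\infty=0$.

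**Theorem 3:** Let $1\le c_0<H$. The problems (5.1), as $\omega$ varies, differ only in their initial states. Start Algorithm 1 from any constant control.

(i) If $\mathcal U$ does not halt on $\omega$, the penalty is never raised.

(ii) If $\mathcal U$ halts after $T\ge2$ steps, then $u_0,\dots,u_T$ all pass the test with $c=c_0$, and yet $c_\infty\ge H$.

**Proof:** Lemma 5 and Proposition 2(ii) give (i), and also $c_\infty\ge H$ in (ii). For $c\ge1$, (4.2) and $V_c\le0$ give

$$\Theta_c(u_i)+|g^1(u_i)|\le-J^0(u_i)\le H\Big[m-\int_0^1(v_i''-t)^2dt\Big].\tag{5.2}$$

The control $v''$ appears only in its own cost term. So every minimizer in (2.2) moves it towards $1$ where $v''<t$, and towards $0$ where $v''>t$. By induction, $v_i''$ takes at most $2^i$ values outside a null set. The set where $|v_i''-t|\le\lambda$ therefore has measure at most $2^{i+1}\lambda$. Integrating this bound gives

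$$\int_0^1(v_i''-t)^2dt\ge4^{-i}/12 .$$

By (4.4), the right side of (5.2) is negative for $i\le T$. ¤

**Corollary 2:** Let $\varphi$ be any real function. No terminating program returns a rational $c\in[c^*,\varphi(c^*)]$ for every problem in $\mathcal L$ with a linear terminal constraint and margin 1.

**Proof:** Take $H>\varphi(0)$ in (5.1). The output would be at least $H$ exactly when $\mathcal U$ halts on $\omega$. ¤

In contrast, Algorithm 1 with $c_j=j+1$ always settles in $[c^*,c^*+2]$, by Proposition 2. On these problems the adaptive rule of [1] achieves what no preliminary calculation can.

Finally we consider the size of the penalty. Let the busy beaver function $\mathrm{BB}(l)$ be the longest finite running time of $\mathcal U$ on words of length at most $l$. It has no computable upper bound. Let $c_{\max}(l)$ be the largest $c^*$ among problems in $\mathcal L$ which satisfy Assumption 4 and whose data occupy at most $l$ bits.

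**Theorem 4:** There is a constant $K$ such that, for all large $l$,

$$\mathrm{BB}(\lfloor l/K\rfloor)\le c_{\max}(l)\le\mathrm{BB}(l+K).$$

The lower bound holds within a family of problems which differ only in their initial states and have linear $J^0$ and convex quadratic $J^1$. On those problems it also bounds $c_\infty$ from below, for every run of Algorithm 1.

**Proof:** With $v'\in[0,1]$, take

$$J^0\triangleq-\int_0^1v'dt,\qquad J^1\triangleq E(u,v)+\int_0^1(v')^2dt .$$

One value of $M$ serves for all $\omega$, and the data occupy $O(1+|\omega|)$ bits. If $\mathcal U$ halts after $T\ge1$ steps, then $\mu=m\in(0,1/10]$, so Assumption 4 holds. For a given mean $q$ of $v'$, the least value of $J^1$ is $q^2-m$. Hence

$$V=-\sqrt m,\qquad V_c=\min_{0\le q\le1}\{-q+c(q^2-m)_+\}.$$

By (4.4), $c^*=1/(2\sqrt m)\ge e^{10(T-1)}\ge T$. This proves the lower bound, and Proposition 2(ii) transfers it to $c_\infty$.

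For the upper bound, consider a Turing machine which reads the data of a problem and searches the rational step controls for one with $J^1<0$. It succeeds if $\mu>0$. It then computes an integer bound for $c^*$ from Proposition 2(i), counts up to that integer, and halts. Its running time is at least $c^*$, and is at most $\mathrm{BB}(l+K)$ if $K$ is at least the length of its prefix. ¤

## VI. CONCLUSION

We have found two limits to what can be proved about the penalty parameter. Under the assumptions of [1] it need not stay finite. With polynomial data and no relaxation gap, the multiplier needed for accuracy $\varepsilon$ can grow with an exponent arbitrarily close to the one valid without any constraint qualification.

A margin in the qualification restores finiteness, and on the convex class $\mathcal L$ the test of [1] never raises a penalty which already exceeds the least exact one by 1. Even on that class, neither the final penalty nor the iteration at which it is reached has a computable bound in terms of the size of the data.

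The convex examples have large, though fixed, dimension, and they depend on the factor $1-t$ multiplying the control. We have not determined what happens when the cost is uniformly convex in the control on the whole interval.

## APPENDIX

We prove Lemma 3. The construction combines the stack code of [13], a history register as in [14], and alternating updates of two copies of the state as in [15]. Maxima and minima are piecewise linear operations. Rational constants are supplied by an extra coordinate which always equals 1.

Code a stack with symbols $b_1,b_2,\dots$, top first, by $\sum_i(2b_i+1)4^{-i}$. The code lies in $\{0\}$, $[1/4,1/2]$ or $[3/4,1]$ according as the stack is empty or has top symbol 0 or 1. Pushing $b$ is the map $s\mapsto(s+2b+1)/4$, and popping $b$ is its inverse.

A configuration is a point $X=(y,d,s_1,s_2,h,q)$. Here $s_1,s_2$ are the stack codes, $h\in[0,1]$ is a history register, initially 0, and $q$ is the integer label of the current instruction. The program has finitely many branches $j=1,\dots,N$, and these apply on pairwise disjoint compact rational boxes $K_j$. Let branch $j$ also replace $h$ by $(h+2j)/(2N+1)$. It then acts by an invertible rational affine map $T_j$ of $\mathbb R^6$, the label being translated. Configurations produced by different branches lie in disjoint compact rational boxes $K_j'$, distinguished by $h$.

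For a large integer $L$, the coordinatewise formula

$$T(X)\triangleq\min_j\{T_j(X)+L\operatorname{dist}_1(X,K_j)\}$$

defines a piecewise linear map equal to $T_j$ on $K_j$; here $\operatorname{dist}_1$ is the $\ell_1$ distance. Define $T^-$ in the same way from $T_j^{-1}$ and $K_j'$. Let $X_0,X_1,\dots$ be the computation on $\omega$, and put $X_{-1}\triangleq T^-(X_0)$. Then

$$X_{l+1}=X_{l-1}+L'\Phi(X_l)\quad(l\ge0),\qquad\Phi\triangleq(T-T^-)/L'.\tag{A1}$$

We choose the integer $L'$ so that all coordinates of $\Phi$ lie in $[-1,1]$ at all configurations.

Next we need a clock. Let $[z]_r\triangleq\max\{-r,\min\{z,r\}\}$, and consider

$$a'=[b]_1,\qquad b'=-[a]_1,\qquad(a,b)(0)=(0,3/2).\tag{A2}$$

The solution is $(\tau,\ 3/2-\tau^2/2)$ for $\tau\in[0,1]$, and $(3/2-(2-\tau)^2/2,\ 2-\tau)$ for $\tau\in[1,2]$. The system is invariant under $(a,b)\mapsto(b,-a)$. Hence $a(\tau+4)=-a(\tau)$, and

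$$\theta(\tau)\triangleq[a(\tau)]_1=\min\{\tau,1,4-\tau\}\quad\text{on }[0,4].$$

For $r\ge0$ define $\Gamma(z,r)\triangleq[z/2]_r-\frac14[z]_r$. This function is odd in $z$, is nonnegative for $z\ge0$, and vanishes for $r=0$. For $0\le z\le1$ we have $\int_0^4[z]_{\theta(\tau)}d\tau=4z-z^2$. The quadratic terms cancel in $\Gamma$, so

$$\int_0^4\Gamma(z,\theta(\tau))\,d\tau=z\qquad(|z|\le1).\tag{A3}$$

Applying $\Gamma$ coordinatewise, adjoin to (A2) the equations

$$Z'=L'\,\Gamma(\Phi(X),\theta_+),\qquad X'=L'\,\Gamma(\Phi(Z),(-\theta)_+),$$

with $X(0)=X_0$ and $Z(0)=X_{-1}$. By (A1), (A3) and induction, $X$ rests at $X_{2l}$ during $[8l,8l+4]$, while $Z$ moves from $X_{2l-1}$ to $X_{2l+1}$. During $[8l+4,8l+8]$, $Z$ rests and $X$ moves to $X_{2l+2}$.

Each coordinate of $X$ and $Z$ is monotone on each of these intervals. So the solution is bounded uniformly in $\omega$, and the first coordinate of $X$ is nondecreasing and equals $y_{2l}$ at time $8l$. The initial point is obtained from the code of $\omega$ by a fixed piecewise linear map, and hence has bit size $O(1+|\omega|)$. ¤
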